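\documentclass{article}

\usepackage{mathptmx}
\usepackage{amsmath,amssymb}
\usepackage{tabularx,booktabs}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proofs}{\noindent{\bf Proof.}\hspace*{1em}}{\hfill$\Box$\bigskip}

\newcommand{\np}{\ensuremath{\mathrm{NP}}}
\newcommand{\net}{\mathit{net}}
\newcommand{\EP}[3]{
\begin{center}
{\small
\begin{tabularx}{0.95\columnwidth}{lX}
\toprule
\multicolumn{2}{c}{\textsc{#1}} \\
\midrule
{\bf Given:} & #2 \\
{\bf Question:} & #3 \\
\bottomrule
\end{tabularx}}
\end{center}}

\title{A Short Proof that Possible Winner Is NP-Complete\\
for the Scoring Rule $(2,1,\dots,1,0)$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In the {\sc Possible Winner} problem, the votes are partial orders, and
one has to decide whether they can be completed so that a given
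candidate wins. Baumeister and Rothe~\cite{BR} finished the
classification of this problem for pure scoring rules, with unweighted
votes and an unbounded number of candidates, by proving it
$\np$-complete for the rule $(2,1,\dots,1,0)$. We give a short,
self-contained proof of their theorem, for both nonunique and unique
winners. We reduce from satisfiability with each literal in at most two
clauses, using one vote per variable, one vote per clause, and two
further votes (three for unique winners). No lemma for adjusting the
candidates' scores is needed.
\end{abstract}

\section{Introduction}

Voting rules are usually defined on complete rankings, but often only
a part of each ranking is known. To capture which outcomes are then
still open, Konczak and Lang~\cite{KL} introduced the {\sc Possible
Winner} problem: Can the partial votes be completed in a way that makes
a designated candidate win? Xia and Conitzer~\cite{XC} proved this
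problem $\np$-complete for a family of scoring rules that includes
Borda.

For pure scoring rules with unweighted votes and an unbounded number of
candidates, a dichotomy is known. Plurality and veto admit
polynomial-time algorithms, and every other nontrivial rule gives an
$\np$-complete problem. Betzler and Dorn~\cite{BD} proved this for all
rules but $(2,1,\dots,1,0)$, and Baumeister and Rothe~\cite{BR} settled
that case by a reduction from {\sc Hitting Set}. For each element, their
reduction passes the decision whether to select it along a chain of
auxiliary candidates and votes. A lemma of Betzler and Dorn then
supplies linear votes that impose a prescribed score limit on every
candidate.

The theorem has since been reproved within broader classifications. Dey
and Misra \cite[Theorem~10]{DM} showed that it holds even if each vote
over $m$ candidates leaves at most $m-1$ pairs undetermined; they, too,
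work with a score-adjusting lemma \cite[Lemma~5]{DM}. Chakraborty and
Kolaitis~\cite{CK} reproved the hardness side of the dichotomy for votes
that linearly order a subset of the candidates. They reduce from
{\sc 3-Dimensional Matching}. An instance-dependent list of linear votes
\cite[Lemma~1]{CK} gives each element candidate a prescribed surplus or
deficit, and the matching is recovered by accounting for the points
that must move between these candidates.

We prove the theorem of Baumeister and Rothe with neither chains of
gadgets nor a score-adjusting lemma, and without passing through a
covering or matching problem. The candidates are the literals of a
formula and three others. Two votes, of the same form for every formula,
set all the score limits. A truth assignment is read off the first
positions of the variable votes, and it is checked one literal at a
time. The only result we use without proof is the $\np$-completeness of
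satisfiability.

Several ingredients come from earlier work. Dey and Misra
\cite[Theorem~6]{DM} encode formulas with two occurrences per literal by
letting two literal candidates swap places in a variable vote, where
more points are at stake than in a clause vote. That reduction needs two
different nonzero gaps between consecutive score values, which
$(2,1,\dots,1,0)$ does not have. Our clause votes have the form of the
votes that represent sets in~\cite{BR}, and that paper also uses an
unranked candidate who may end up first or last. The bound on
occurrences is obtained by a standard device, found in Tovey~\cite{To}.
What is new, as far as we know, is the variable vote. It leaves
\emph{both} literals unranked and places a rival, who is already tied
with the designated candidate, above everyone else. To keep the rival
out of the first position, one literal has to take it. The other literal
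can go last, which makes room for two clauses.

\section{Definitions and Notation}

Let $C$ be a finite set of candidates. A \emph{partial vote} is a strict
partial order $\succ$ on~$C$, and a \emph{linear vote} is one in which
any two distinct candidates are comparable. An \emph{extension} of a
list $V$ of partial votes replaces each of them by a linear vote that
contains it.

For disjoint sets $A,B\subseteq C$, the notation $A \succ B \succ d$,
where $d \in C-(A\cup B)$, stands for the partial vote that puts every
member of $A$ above every member of~$B$, puts every member of $A\cup B$
above~$d$, and makes no other comparison. In particular, candidates
outside $A\cup B\cup\{d\}$ are \emph{unranked}: An extension may insert
them anywhere. We omit the braces if $A$ is a singleton.

Under the scoring rule $(2,1,\dots,1,0)$, a linear vote awards two
points for its first position, none for its last position, and one for
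each middle position. The \emph{winners} are the candidates with the
largest total. For a list of linear votes, define the \emph{net score}
of a candidate $a$ by
\[
\net(a) = (\text{number of votes with $a$ first})
        - (\text{number of votes with $a$ last}).
\]
The total of $a$ is $\net(a)$ plus the number of votes, so the winners
are exactly the candidates of largest net score. For this rule we
consider the following problem~\cite{KL}.

\EP{Possible Winner}
{Candidates $C$, partial votes $V$ over $C$, and a candidate $c\in C$.}
{Does $V$ have an extension in which $c$ is among the winners?}

This is the \emph{nonunique-winner case}. In the \emph{unique-winner
case}, $c$ is required to be the only winner. Votes are unweighted, and
the number of candidates is not bounded.

A \emph{literal} is a Boolean variable $x$ or its negation~$\bar{x}$, a
\emph{clause} is a nonempty set of literals, and a \emph{formula} is a
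finite set of clauses. A formula is \emph{satisfiable} if some truth
assignment makes at least one literal in each clause true. Deciding
whether a formula is satisfiable is $\np$-complete~\cite{Co,Ka}.

\section{A Short Proof of the Final Step}

We first recall how to bound the number of occurrences of each literal.
The lemma is standard, and we include its proof to keep the argument
self-contained.

\begin{lemma}[see Tovey~\cite{To}]
\label{lem:sat}
Satisfiability is $\np$-complete for formulas in which each literal
belongs to at most two clauses.
\end{lemma}

\begin{proofs}
Take any formula. For each variable~$x$, replace its $k$ occurrences by
new variables $x_1,\dots,x_k$, keeping the signs, and add the clauses
$\{\bar{x}_i,x_{i+1}\}$ for $1\le i\le k$, where $x_{k+1}=x_1$. These
clauses form a cycle of implications, so they hold exactly when
$x_1,\dots,x_k$ have the same value. Hence the new formula is
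satisfiable if and only if the old one is. Each literal belongs to one
added clause and to at most one other clause.
\end{proofs}

\begin{theorem}[Baumeister and Rothe~\cite{BR}]
\label{thm:main}
For the scoring rule $(2,1,\dots,1,0)$, the nonunique-winner case and
the unique-winner case of {\sc Possible Winner} are both $\np$-complete.
\end{theorem}

\begin{proofs}
Both cases are in $\np$, since one can guess an extension and compute
the scores. For hardness, let $\varphi$ be a formula as in
Lemma~\ref{lem:sat}, and let $L$ consist of both literals of each of its
variables. The candidate set is $C = L\cup\{c,r,d\}$, with designated
candidate~$c$, a rival~$r$, and a dummy~$d$. The list $V$, which can be
written down in polynomial time, consists of the following votes:
\[
\begin{array}{l@{\quad}r@{\;\succ\;}c@{\;\succ\;}l@{\qquad}l}
v_c: & c & C-\{c,d\}           & d, & \\[2pt]
v_r: & r & C-\{r,d\}           & d, & \\[2pt]
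v_x: & r & C-\{r,d,x,\bar{x}\} & d  & \text{for each variable } x,\\[2pt]
v_K: & K & C-(K\cup\{d\})      & d  & \text{for each clause } K.
\end{array}
\]
Thus $x$ and $\bar{x}$ are unranked in~$v_x$. In all other votes they
are above~$d$, so $v_x$ is the only vote in which either can be last.

In every extension, $c$ is first in $v_c$ and takes a middle position in
all other votes, so $\net(c)=1$. Since $d$ is never first,
$\net(d)\le 0$. Therefore $c$ is a winner if and only if
\begin{equation}
\label{eq:limit}
\net(a)\le 1 \quad\text{for all } a\in L\cup\{r\}.
\end{equation}
We show that $\varphi$ is satisfiable if and only if some extension
satisfies~\eqref{eq:limit}.

Suppose that $\varphi$ has a satisfying assignment. In each~$v_x$, put
the false one of $x,\bar{x}$ first and the true one last. In each~$v_K$,
put a true literal of $K$ first. Complete all votes in any consistent
way. Then $r$ and each false literal are first exactly once. Each true
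literal is last once, and it is first at most twice because it belongs
to at most two clauses. So \eqref{eq:limit} holds.

Conversely, take an extension that satisfies~\eqref{eq:limit}. The
rival $r$ is first in~$v_r$ and, being always above~$d$, is never last.
By~\eqref{eq:limit}, $r$ is first in no other vote. The first position
of $v_x$ is open only to $r$, $x$, and~$\bar{x}$, so it is taken by $x$
or~$\bar{x}$. Give $x$ the truth value that makes this literal false.
Now each false literal is first in the only vote in which it could have
been last. By~\eqref{eq:limit}, it is first in no other vote. For each
clause~$K$, the first candidate of $v_K$ is a literal of~$K$, and this
literal must therefore be true. So $\varphi$ is satisfied.

For the unique-winner case, add a second copy of~$v_c$. This raises
$\net(c)$ to~$2$, lowers $\net(d)$ by one, and changes no other net
score. As net scores are integers, $c$ is now the unique winner if and
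only if \eqref{eq:limit} holds, and the equivalence just proved applies
again.
\end{proofs}

\section{Conclusions and Future Research}

We have derived the last case of the {\sc Possible Winner} dichotomy
for pure scoring rules directly from satisfiability. A formula with $n$
variables and $t$ clauses, each literal belonging to at most two of
them, becomes an election with $2n+3$ candidates and $n+t+2$ votes, or
one vote more in the unique-winner case.

The proof also shows where the hardness comes from. A vote is
\emph{partitioned} if it splits all candidates into linearly ordered
groups and makes no comparison within a group. Kenig
\cite[Theorem~5]{Ke} showed that {\sc Possible Winner} for
$(2,1,\dots,1,0)$ is solvable in polynomial time if every vote is
partitioned. Unless $\mathrm{P}=\np$, any reduction must therefore use
votes of another kind. In ours, these are just the variable votes.

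Our reduction proves the full theorem of~\cite{BR}, but it does not
yield the refinements for restricted votes obtained in~\cite{DM,CK}. It
would be interesting to know whether these refinements, and the other
hard cases of the dichotomy, have equally short proofs that need only a
constant number of votes to set the score limits.

\end{document}
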